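# Network-Induced Heavy Tails in Decentralized SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized stochastic gradient descent (DE-SGD) is known to have heavy tails on least squares problems with unbounded features, where a single machine has them too. We ask whether the network can be the only cause of heavy tails, and which property of the graph then sets the tail-index. For bounded features, there is a range of stepsizes in which centralized and disconnected SGD have moments of every order and DE-SGD does not. We show that on every mean-square stable network the tail-index is comparable to the size of the smallest set of nodes that can destabilize the iteration. The comparison holds up to an arbitrarily small shift of the stepsize, with constants that do not depend on the graph. As a result, the tail-index grows like an explicit fractional power of the network size $N$ on hypercubes. On bipartite Ramanujan graphs it drops from order $N$ to order one at an explicit stepsize. Finally, we find the sharp asymptotics at the onset of heavy tails, uniformly over regular bipartite graphs. On rings and tori the answer is a Lifshitz-type law with the Faber–Krahn constant.

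## 1 Introduction

On a least squares problem, constant-stepsize SGD is a random affine recursion. Such recursions can have power-law stationary laws even when their coefficients have light tails (Kesten, 1973). Gürbüzbalaban et al. (2021) and Hodgkinson and Mahoney (2021) brought this mechanism to stochastic optimization, and Damek and Mentemeier (2024) extended the analysis. Durmus et al. (2021) showed that linear stochastic approximation can have only finitely many moments even with bounded matrices.

The closest work to ours is Gürbüzbalaban et al. (2022). It compares the tails of DE-SGD with those of centralized SGD (C-SGD) and of disconnected SGD (Dis-SGD), in which the nodes never communicate. The features there have full support, so each node is heavy-tailed by itself. The comparison concerns a lower bound $\hat\alpha$ on the tail-index, expanded for weak communication, and the graph enters through its degrees.

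Second moments are better understood. Yuan et al. (2016) gave the stepsize condition for the deterministic method, and Tu and Sayed (2012) showed that a consensus network of stable nodes can be unstable. Vogels et al. (2022) related mean-square rates to the topology. For small stepsizes, Versini et al. (2026) proved a linear speedup of the stationary variance, and Li et al. (2026) studied when local errors are asymptotically Gaussian. These results do not say how many moments exist.

Features are often bounded, because they are normalized or drawn from a finite dataset. A node running alone at a standard stepsize then never expands its error multiplicatively, and a large excursion requires several nodes to draw unfavorable data together. This suggests a question that we have not found in the literature: *how many nodes does it take to make a heavy tail, and does that number determine the tail-index?* We obtain the following results, all for the tail-index $\alpha$ itself.

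- Proposition 2 identifies the stepsizes at which DE-SGD loses moments while C-SGD and Dis-SGD keep all of them.
- Theorem 3, our main result, shows that $\alpha$ is comparable to the size of the smallest unstable set of nodes. It holds for every symmetric mixing matrix, with no restriction on degrees, dimension or batch-size.
- Corollary 4 gives the growth of $\alpha$ with $N$. It is linear on complete bipartite graphs and a fractional power on hypercubes. On bipartite Ramanujan graphs there is a second critical stepsize, at which linear growth ends.
- Theorem 5 gives $\alpha$ with its sharp constant near the onset of heavy tails, uniformly over regular bipartite graphs. Corollary 6 evaluates it on rings and tori.

The graph quantity that appears is a version of the spectral profile (Goel et al., 2006). The competition between the volume of a set and its Dirichlet eigenvalue is the one behind the trapping law of Donsker and Varadhan (1979) and behind Lifshitz tails (Biskup and König, 2001; Bapst and Semerjian, 2011). Those works concern a static scalar potential. Here the potential is matrix-valued and redrawn at each step, the matrices have entries of both signs, and the order of the moment plays the role of time. All proofs are in the Appendix.

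## 2 Setting and Preliminaries

**DE-SGD for least squares.** There are $N\ge2$ nodes on a connected graph. The mixing matrix $W$ is symmetric and doubly stochastic, with positive entries exactly on the edges and the diagonal. Its smallest eigenvalue is $\lambda_N\in(-1,1)$. At each step, node $i$ draws $b$ fresh samples $(a_{i,j},y_{i,j})\in\mathbb R^d\times\mathbb R$ and updates

$$x_i\leftarrow\sum_l W_{il}x_l-\frac\eta b\sum_{j=1}^b a_{i,j}(a_{i,j}^Tx_i-y_{i,j}).$$

Dis-SGD is the case $W=I$, and C-SGD is a single node with batch-size $Nb$. We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean norms on $\mathbb R^d$ and $\mathbb R^{Nd}$. Throughout, $0<\eta<2$ and the following hold.

**(A1)** The features are i.i.d. copies of a bounded vector $a$, scaled so that $\operatorname{ess\,sup}|a|=1$. The extreme eigenvalues of $\Sigma=\mathbb E[aa^T]$ satisfy $0<\sigma_{\min}\le\sigma_{\max}<1$.

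**(A2)** The labels are $y=a^Tx_*+\xi$. The noises $\xi$ are i.i.d., independent of the features, centered and nondegenerate, with all moments finite.

The stacked errors $x^{(k)}=(x_i-x_*)_{i\le N}$ obey

$$x^{(k+1)}=M^{(k+1)}x^{(k)}+q^{(k+1)},\qquad M=\mathcal W-\eta H,\qquad \mathcal W=W\otimes I_d .$$

Here $H$ is block diagonal with independent blocks $H_i=\frac1b\sum_ja_{i,j}a_{i,j}^T$, and $q_i=\frac\eta b\sum_ja_{i,j}\xi_{i,j}$. Note that $0\preceq H_i\preceq I$.

**Tail-index and half-life.** With $\Pi^{(k)}=M^{(k)}\cdots M^{(1)}$, set

$$h(s)=\lim_{k\to\infty}\big(\mathbb E\|\Pi^{(k)}\|^s\big)^{1/k},\qquad \alpha=\sup\{s>0:h(s)<1\},$$

where $\sup\emptyset=0$. We say that DE-SGD has *half-life at most* $T\in\mathbb N$ if

$$\mathbb E\|\Pi^{(T)}x\|^2\le\tfrac12\|x\|^2\quad\text{for all }x.\tag{2.1}$$

Such a $T$ exists exactly when $h(2)<1$, that is, under mean-square stability.

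**Lemma 1.** *(i) If $h(2)<1$, the errors converge in law to a limit $x^{(\infty)}$. The moment $\mathbb E\|x^{(\infty)}\|^s$ is finite for $0<s<\alpha$ and infinite for $s>\alpha$.*

*(ii) For every $w\le\lambda_N$,*

$$\|\mathbb EM^2\|\le\kappa(w):=\max\big\{1-\eta(2-\eta)\sigma_{\min},\ w^2,\ (1-\sigma_{\max})w^2+\sigma_{\max}(\eta-w)^2\big\}.$$

Part (i) says that $\limsup_{t\to\infty}\log\mathbb P(\|x^{(\infty)}\|>t)/\log t=-\alpha$. Part (ii) bounds the half-life independently of $N$. For example, $\kappa(0)<1$ for every $\eta\in(0,2)$ when $\sigma_{\max}\le1/4$. This covers all $W\succeq0$ with features uniform on the unit sphere of $\mathbb R^d$, $d\ge4$.

**The cost of an extreme batch.** For $0<\theta<1$, define

$$J(\theta)=-\log\sup_{|e|=1}\mathbb P\big(e^TH_1e\ge1-\theta\big).$$

This is finite, because the support of $a$ contains a unit vector. It is nonincreasing in $\theta$, and by Markov's inequality it is bounded away from zero for small $\theta$. Some of our results also use the following assumption.

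**(A3)** $J(2\theta)/J(\theta)\to1$ as $\theta\to0$.

For a finite dataset, $J(\theta)=b\log(1/p)$ for small $\theta$, where $p=\max_{|e|=1}\mathbb P(a=\pm e)$. For features uniform on the sphere with $d\geq 2$, $J(\theta)\sim\frac{b(d-1)}2\log\frac1\theta$. Both satisfy (A3).

**Unstable sets.** For a nonempty set $S$ of nodes, let $W_S$ be the principal submatrix of $W$ on $S$. Put

$$\eta_S=1+\lambda_{\min}(W_S),\qquad \eta_0=1+\lambda_N,\qquad m(\eta)=\min\{|S|:\eta_S<\eta\},$$

with $\min\emptyset=\infty$. We call $S$ *unstable* if $\eta_S<\eta$. This means that the iteration on $S$ diverges when every node of $S$ sees curvature one and all other nodes are held at the optimum.

**Regular bipartite networks.** By this we mean a connected $\Delta$-regular bipartite graph with $W=I-\delta L$, where $L$ is the graph Laplacian and $\omega:=\delta\Delta\in(0,1)$. Let $\lambda(S)$ be the largest adjacency eigenvalue of the subgraph induced by $S$. Then $\mu(S)=\Delta-\lambda(S)$ is its first Dirichlet eigenvalue. Bipartite graphs have symmetric spectra, so

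$$\eta_0=2-2\omega,\qquad \eta_S=\eta_0+\delta\mu(S)=2-\omega-\delta\lambda(S).\tag{2.2}$$

## 3 Communication and Heavy Tails

**3.1 Onset of heavy tails.** The value $\eta_0$ is the worst-case stepsize bound of Yuan et al. (2016). With random data, the variance survives beyond it but the high moments do not.

**Proposition 2.** *C-SGD and Dis-SGD have $\alpha=\infty$ for every $\eta\in(0,2)$. DE-SGD has $\alpha=\infty$ if and only if $\eta\le\eta_0$.*

At $\eta=\eta_0$ we have $\kappa(\lambda_N)<1$. Hence there is always an interval above $\eta_0$ in which DE-SGD has a stationary law with finite variance and a finite tail-index. These heavy tails are caused by communication alone.

**3.2 General networks.** An unstable set $S$ receives extreme data at a given step with probability exponentially small in $|S|$. It then multiplies the $s$-th power of the error by a factor exponentially large in $s$. This gives $\alpha\lesssim|S|$. The substance of the next result is the converse: no other pattern of data, however spread out in space or time, does essentially better.

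**Theorem 3.** *Suppose that DE-SGD has half-life at most $T$. For every $\tau\in(0,1]$,*

$$c\,m(\eta+\tau)\ \le\ \alpha\ \le\ 2+\frac{3J(\tau/4)}{\tau}\,m(\eta-\tau),$$

*where $c=\exp(-C^T/\tau^2)$ and $C$ is an absolute constant. On regular bipartite networks one may take $c=(\tau/2)^{CT}$.*

The proof splits a vector into a part supported on few nodes and a part with uniformly small entries. The first cannot grow, whatever the data. The second follows its mean-square behavior with high probability. The difficulty is that the first part need not contract, so the interaction of the two must be controlled by the energy that the first part dissipates.

Some stability assumption is necessary: if $h(2)\ge1$, then $\alpha\le2$ however large $m$ is.

## 4 Dependence of the Tail-Index on the Network

**4.1 Growth with the network size.** Consider regular bipartite networks with the data law, $b$ and $\omega$ fixed. To have a uniform half-life, assume in this subsection that $\omega\le1/2$ and $\sigma_{\max}\le1/4$. Let $\mathsf H$ be the binary entropy in bits. A bipartite graph is *Ramanujan* if all its adjacency eigenvalues other than $\pm\Delta$ have modulus at most $2\sqrt{\Delta-1}$. Infinite families exist for every $\Delta\ge3$ (Marcus et al., 2015).

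**Corollary 4.** *Let $\eta_0<\eta<2-\omega$ and $\varrho=(2-\omega-\eta)/\omega\in(0,1)$.*

*(i) On complete bipartite graphs, $\alpha=\Theta(N)$.*

*(ii) On hypercubes,*

$$\lim_{N\to\infty}\frac{\log\alpha}{\log N}=\mathsf H\Big(\frac{1-\sqrt{1-\varrho^2}}2\Big).$$

*(iii) Fix $\Delta\ge2$ and let $\eta_1=2-\omega-2\delta\sqrt{\Delta-1}$. If $\eta>\eta_1$, then $\alpha$ is bounded over all $\Delta$-regular bipartite graphs. If $\eta<\eta_1$, then $\alpha=\Theta(N)$ on the Ramanujan ones.*

*(iv) Assume (A3) and $\Delta\ge3$. Along any sequence of $\Delta$-regular bipartite graphs whose girth tends to infinity, both $\liminf_N\log\alpha$ and $\limsup_N\log\alpha$ equal*

$$(1+o(1))\,\pi(\Delta-1)^{1/4}\log(\Delta-1)\sqrt{\frac{\delta}{\eta-\eta_1}}\qquad\text{as }\eta\downarrow\eta_1 .$$

Thus, among bipartite graphs of a given degree, Ramanujan graphs keep a tail-index of order $N$ up to the largest possible stepsize. The factor $\pi(\Delta-1)^{1/4}\log(\Delta-1)$ also occurs in Lifshitz tails on the Bethe lattice (Bapst and Semerjian, 2011).

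The table evaluates the corollary for $\omega=1/2$, where $\eta_0=1$. At both stepsizes, C-SGD and Dis-SGD have $\alpha=\infty$.

| Network | $\alpha$ at $\eta=1.1$ | $\alpha$ at $\eta=1.2$ |
|---|---|---|
| Even ring | $\Theta(1)$ | $\Theta(1)$ |
| Bipartite Ramanujan, $\Delta=6$ | $\Theta(N)$ | $\Theta(1)$ |
| Hypercube | $N^{0.72\ldots+o(1)}$ | $N^{0.46\ldots+o(1)}$ |
| Complete bipartite | $\Theta(N)$ | $\Theta(N)$ |

**4.2 Sharp asymptotics at the onset.** Near $\eta_0$ the constant can be found exactly. For a regular bipartite network and $\epsilon>0$, define

$$\Psi(\epsilon)=\min\Big\{\frac{|S|}{\epsilon-\delta\mu(S)}\ :\ \delta\mu(S)<\epsilon\Big\}.$$

**Theorem 5.** *Assume (A3), and fix $b$, $\omega\in(0,1)$ and $\zeta\in(0,1)$. There is $\epsilon_0>0$, independent of the graph and its degree, such that on every regular bipartite network with this $\omega$, for $\eta=\eta_0+\epsilon$ and $0<\epsilon<\epsilon_0$,*

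$$(1-\zeta)\,J(\epsilon)\,\Psi\big((1+\zeta)\epsilon\big)\ \le\ \alpha\ \le\ (1+\zeta)\,J(\epsilon)\,\Psi\big((1-\zeta)\epsilon\big).$$

The data enter only through $J$, and the network only through $\Psi$. Let $\Lambda_D$ be the first Dirichlet eigenvalue of the Laplacian on the ball of unit volume in $\mathbb R^D$.

**Corollary 6.** *In the setting of Theorem 5, let $\epsilon\to0$.*

*(i) On the ring, uniformly over even $N\ge4$,*

$$\alpha\sim\frac{J(\epsilon)}{\epsilon}\,\min\Big\{N,\ \frac{3\pi}2\sqrt{\frac{3\delta}\epsilon}\Big\}.$$

*(ii) On the torus $(\mathbb Z/n\mathbb Z)^D$, with $D$ fixed, $n$ even and $n\sqrt\epsilon\to\infty$,*

$$\alpha\sim\frac{D+2}2\Big(\frac{(D+2)\,\delta\Lambda_D}{D}\Big)^{D/2}\,\frac{J(\epsilon)}{\epsilon^{1+D/2}} .$$

On a ring, adding nodes raises the tail-index linearly until $N$ is of order $\epsilon^{-1/2}$, and has no leading-order effect afterwards. The bound $\hat\alpha$, defined by $\mathbb E\|M\|^{\hat\alpha}=1$, cannot detect this plateau. On a sufficiently long ring, some stretch has extreme data at almost every step, so $\mathbb E\log\|M\|>0$ and that equation has no positive root.

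## 5 Conclusion

With bounded features, communication by itself can make the iterates of DE-SGD heavy-tailed. The tail-index then measures how many nodes must be unlucky at the same time.

Our results identify the critical moment, and we do not claim exact Pareto asymptotics. They concern identically distributed data and the update in which gradients are not mixed. Sharp constants at the onset for general graphs, and the limit of $\alpha/N$ in the linear regime, remain open.

# APPENDIX

## A Technical Proofs

We use three elementary facts.

- **(F1)** If $h(s)\ge1$ for some $s>0$, then $\alpha\le s$. This holds because $h(s)^{1/s}$ is nondecreasing.
- **(F2)** If $h(2)<1$ and, for some $n$, $\mathbb E\|\Pi^{(n)}x\|^s\le1$ for all unit $x$, then $\alpha\ge\max(s,2)$. Indeed, iterating over independent blocks gives $h(s)\le1$, and $h$ is log-convex by Hölder's inequality.
- **(F3)** $r^s\le e^{s(r^2-1)/2}$ for $r\ge0$ and $s>0$.

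### A.1 Proof of Results in Section 2

#### A.1.1 Proof of Lemma 1

(i) Let $P_k=M^{(1)}\cdots M^{(k)}=(\Pi^{(k)})^T$. Since $h(2)<1$, the series $x^{(\infty)}=\sum_{k\ge0}P_kq^{(k+1)}$ converges in $L^2$. By time reversal it is the limit in law of the errors. If $s\ge2$ and $h(s)<1$, it converges in $L^s$ by Minkowski's inequality.

Conversely, let $\mathcal F$ be generated by all the features. Given $\mathcal F$, the terms of the series are centered and independent. Also, $q^{(k+1)}$ is independent of $P_k$ and has positive definite covariance. For $s\ge2$, Jensen's inequality and superadditivity of $r\mapsto r^{s/2}$ therefore give

$$\mathbb E\|x^{(\infty)}\|^s\ge\sum_k\mathbb E\Big[\mathbb E\big(\|P_kq^{(k+1)}\|^2\mid\mathcal F\big)^{s/2}\Big]\ge\sum_k\mathbb E\Big[\mathbb E\big(\|P_kq^{(k+1)}\|^2\mid P_k\big)^{s/2}\Big]\ge c'\sum_k\mathbb E\|P_k\|^s$$

for some $c'>0$. By submultiplicativity, $\mathbb E\|P_k\|^s\ge h(s)^k$, so the sum diverges when $h(s)\ge1$.

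(ii) We have $\mathbb EM^2=W^2\otimes I-2\eta W\otimes\Sigma+\eta^2I\otimes\mathbb EH_1^2$ and $\mathbb EH_1^2\preceq\Sigma$. So $\|\mathbb EM^2\|$ is at most the maximum of $(1-\sigma)v^2+\sigma(v-\eta)^2$ over eigenvalues $v$ of $W$ and $\sigma$ of $\Sigma$. This expression is convex in $v\in[w,1]$ and affine in $\sigma$. At $v=1$ it is at most the first term of $\kappa(w)$. At $v=w$, the endpoints $\sigma=0$ and $\sigma=\sigma_{\max}$ give the other two terms. ∎

### A.2 Proof of Results in Section 3

All our upper bounds on $\alpha$ come from the next lemma. It uses the classical representation of integer moments by a many-particle operator (Carmona and Molchanov, 1994).

**Lemma 7.** *If $0<\theta<1$ and $r:=\eta(1-\theta)-\eta_S>0$, then $\alpha\le2+|S|J(\theta)/\log(1+r)$.*

*Proof.* Let $s$ be a positive even integer. The matrix $\mathbb EM^{\otimes s}$ is symmetric, so

$$\mathbb E\|\Pi^{(k)}\|^s\ge\big\|\mathbb E(\Pi^{(k)})^{\otimes s}\big\|=\|\mathbb EM^{\otimes s}\|^k .$$

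Hence $h(s)\ge\mathbb E\langle x,Mx\rangle^s$ for every unit $x$.

Take $x=f\otimes e$, where $|e|=1$ and $f$ is a unit bottom eigenvector of $W_S$, extended by zero. If $e^TH_ie\ge1-\theta$ for all $i\in S$, then $-\langle x,Mx\rangle\ge1+r$. Optimizing over $e$ gives $h(s)\ge e^{-|S|J(\theta)}(1+r)^s$. Apply (F1) to the least positive even $s$ for which the right side is at least one. ∎

#### A.2.1 Proof of Proposition 2

For C-SGD and Dis-SGD, $\|M\|\le1$ and $\|\mathbb EM^2\|\le1-\eta(2-\eta)\sigma_{\min}<1$. For DE-SGD with $\eta\le\eta_0$, we have $\|M\|\le1$ and $|\eta-\lambda_N|\le1$, so $\|\mathbb EM^2\|\le\kappa(\lambda_N)<1$. In each case $\mathbb E\|Mx\|^s\le\|\mathbb EM^2\|\,\|x\|^s$ for all $s\ge2$, and $\alpha=\infty$.

If $\eta>\eta_0$, apply Lemma 7 to the set of all nodes with $\theta$ small. ∎

#### A.2.2 Proof of Theorem 3

For the upper bound, apply Lemma 7 with $\theta=\tau/4$ to a smallest set with $\eta_S<\eta-\tau$, if one exists. Then $r\ge\tau/2$, and $\log(1+\tau/2)\ge\tau/3$.

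For the lower bound we may assume $\eta>\eta_0$, by Proposition 2. Write $m=m(\eta+\tau)\le N$, and set

$$\|x\|_1=\sum_i|x_i|,\qquad \|x\|_\infty=\max_i|x_i|,\qquad \mathcal L=I-\mathcal W,\qquad K=I-M=\mathcal L+\eta H .$$

We have $\langle x,\mathcal Lx\rangle=\frac12\sum_{i,j}W_{ij}|x_i-x_j|^2$ and $0\preceq K\preceq4I$. As operators for $\|\cdot\|_1$, $M$ has norm at most 3, while $K$ and $I+M$ have norm at most 4. Put $C_0=12000$. We need one lemma for vectors with small support and one for vectors with small entries.

**Lemma 8.** *Let $n\ge1$, and let $y$ be supported on a set $S$ with $|S|\le\tau^2m/C_0^n$. Put $y^{(k)}=\Pi^{(k)}y$, $\mathcal D_k=\langle y^{(k-1)},K^{(k)}y^{(k-1)}\rangle$ and $\mathcal D=\sum_{k=1}^n\mathcal D_k$. For every realization of the data,*

$$\|y^{(n)}\|^2\le\|y\|^2-\frac\tau4\mathcal D,\qquad \big\|y-(\Pi^{(n)})^T\Pi^{(n)}y\big\|_1^2\le C_0^n|S|\,\mathcal D .$$

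*Proof. Step 1: a dissipation inequality for all vectors.* We use the standard truncation that turns a Faber–Krahn inequality into a Nash inequality. Given $w\in\mathbb R^{Nd}$, let $w'$ be its restriction to $U=\{i:|w_i|>\|w\|_1/m\}$. Since $|U|<m$, either $U$ is empty or $\eta_U\ge\eta+\tau$. Hence $\langle w',Kw'\rangle\le(2-\tau)\|w\|^2$. Also $\|w-w'\|^2\le\|w\|_1^2/m$. With $\vartheta=2-\tau/2$, it follows that

$$\langle w,Kw\rangle\le\Big(1+\frac\tau4\Big)(2-\tau)\|w\|^2+\Big(1+\frac4\tau\Big)\frac{4\|w\|_1^2}m\le\vartheta\|w\|^2+\frac{20}{\tau m}\|w\|_1^2 .$$

Apply this to $w=Kz$. Since $2\|w\|^2=2\langle z,Kw\rangle\le\vartheta\langle z,Kz\rangle+\vartheta^{-1}\langle w,Kw\rangle$, we get $\|w\|^2\le\vartheta\langle z,Kz\rangle+\frac{20}{\tau m}\|w\|_1^2$. Expanding $\|z-w\|^2$ gives, for every $z$,

$$\|Mz\|^2\le\|z\|^2-\frac\tau2\langle z,Kz\rangle+\frac{20}{\tau m}\|Kz\|_1^2 .\tag{A.1}$$

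*Step 2: the increments are small in $\|\cdot\|_1$.* On $S$,

$$\sum_{i\in S}|(Ky)_i|\le\sqrt{|S|}\,\|Ky\|\le2\sqrt{|S|}\,\|K^{1/2}y\|.$$

Off $S$, the Cauchy–Schwarz inequality gives

$$\sum_{i\notin S}|(Ky)_i|\le\sum_{i\notin S,\,j\in S}W_{ij}|y_j|\le\Big(|S|\sum_{i\notin S,\,j\in S}W_{ij}|y_j|^2\Big)^{1/2}\le\sqrt{|S|\langle y,\mathcal Ly\rangle}.$$

So $\|Ky\|_1\le3\sqrt{|S|}\,\|K^{1/2}y\|$ for every realization of $K$.

Let $w^{(k)}=K^{(k)}y^{(k-1)}=y^{(k-1)}-y^{(k)}$. Then $\|w^{(k)}\|\le2\sqrt{\mathcal D_k}$ and $y=y^{(k-1)}+\sum_{l<k}w^{(l)}$. Consequently

$$\|(K^{(k)})^{1/2}y\|\le\sqrt{\mathcal D_k}+4\sum_{l<k}\sqrt{\mathcal D_l}\le4\sqrt{n\mathcal D},\qquad \|w^{(k)}\|_1\le12\sqrt{n|S|\mathcal D}+4\sum_{l<k}\|w^{(l)}\|_1 .$$

By induction, $\|w^{(k)}\|_1\le12\cdot5^{k-1}\sqrt{n|S|\mathcal D}$.

*Step 3: conclusion.* Sum (A.1) along the trajectory. The last terms add up to at most $120\,n\,25^n|S|\mathcal D/(\tau m)$. This is at most $\tau\mathcal D/4$, because $480\,n\,25^n\le C_0^n$. The first claim follows.

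For the second claim, telescoping gives

$$y-(\Pi^{(n)})^T\Pi^{(n)}y=\sum_{k=1}^n(\Pi^{(k-1)})^T(I+M^{(k)})w^{(k)}.$$

The $\|\cdot\|_1$ norm of the right side is at most $48\sum_{k\le n}15^{k-1}\sqrt{n|S|\mathcal D}\le4\cdot15^n\sqrt{n|S|\mathcal D}$, and $16\,n\,225^n\le C_0^n$. ∎

**Lemma 9.** *For deterministic $z$ and $t\ge0$,*

$$\log\mathbb E\,e^{t\|\Pi^{(n)}z\|^2}\le t\,\mathbb E\|\Pi^{(n)}z\|^2+C_0^nt^2\|z\|_\infty^2\|z\|^2 .$$

*Proof.* The quantity $F=\langle z,M^{(1)}\cdots M^{(n)}M^{(n)}\cdots M^{(1)}z\rangle$ is a function of the independent blocks $H_i^{(k)}$. Let $\bar z=(|z_i|)_i$ and $B=W+2I$. Any product $P$ of $l$ realizations of $M$ satisfies $|(Pz)_i|\le(B^l\bar z)_i$.

Changing $H_i^{(k)}$ alters two factors, each by a block of norm at most 2 at node $i$. Changing these factors one at a time shows that $F$ moves by at most $c_{i,k}=4(B^{k-1}\bar z)_i(B^{2n-k}\bar z)_i$. Since $B$ has norm 3 on both $\ell^2$ and $\ell^\infty$,

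$$\sum_{i,k}c_{i,k}^2\le16\,n\,9^{2n-1}\|z\|_\infty^2\|z\|^2 .$$

The bounded differences inequality, $\log\mathbb Ee^{t(F-\mathbb EF)}\le\frac{t^2}8\sum c_{i,k}^2$ (McDiarmid, 1989), gives the claim. ∎

**Lower bound on general networks.** Let

$$\Pi=\Pi^{(T)},\qquad A=C_0^T,\qquad R=\lceil1024\,TA/\tau^2\rceil,\qquad s=4^{-R}\tau^2m/A .$$

Then $s\ge\exp(-C^T/\tau^2)\,m$ for an absolute constant $C$. By (F2), it suffices to show that $\mathbb E\|\Pi x\|^s\le1$ for every unit $x$.

Put $\Phi=\sum_i\min(s|x_i|^2,1)$ and $S_l=\{i:s|x_i|^2>2^{-l}\}$. Summing a geometric series at each node gives $\sum_{l\ge0}2^{-l}|S_l|\le2\Phi$. So there is $l\in\{R,\dots,2R-1\}$ with $2^{-l}|S_l|\le2\Phi/R$. Let $S=S_l$, let $y$ be the restriction of $x$ to $S$, and let $z=x-y$. Then

$$|S|\le4^Rs=\frac{\tau^2m}A,\qquad s\|z\|_\infty^2\le2^{-R}\le\frac1{4A},\qquad s|S|\,\|z\|_\infty^2\le\frac{2\Phi}R .$$

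Lemma 8 applies with $n=T$. For $v=y-\Pi^T\Pi y$, it gives

$$2|\langle v,z\rangle|\le2\sqrt{A|S|\mathcal D}\,\|z\|_\infty\le\frac\tau8\mathcal D+\frac{8A}\tau|S|\,\|z\|_\infty^2 .$$

Now expand

$$\|\Pi x\|^2-1=\big(\|\Pi y\|^2-\|y\|^2\big)-2\langle v,z\rangle+\big(\|\Pi z\|^2-\|z\|^2\big).$$

Using the first claim of Lemma 8 and $\mathcal D\ge\eta\langle y,H^{(1)}y\rangle$, we obtain

$$s\big(\|\Pi x\|^2-1\big)\le\frac{16A}{\tau R}\Phi+X+Y,\tag{A.2}$$

where $X=-\frac{s\tau\eta}8\langle y,H^{(1)}y\rangle$ and $Y=s(\|\Pi z\|^2-\|z\|^2)$.

By Lemma 9 and (2.1), $\log\mathbb Ee^Y\le-\frac s4\|z\|^2$.

To bound $X$, note that a random variable $U\in[0,1]$ with mean at least $\sigma_{\min}$ satisfies, for $r\ge0$,

$$\mathbb Ee^{-rU}\le1-\sigma_{\min}(1-e^{-r})\le e^{-\sigma_{\min}\min(r,1)/2}.$$

Independence across nodes then gives

$$\log\mathbb Ee^X\le-\frac{\tau\eta\sigma_{\min}}{16}\sum_{i\in S}\min(s|x_i|^2,1).$$

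Apply (2.1) and Jensen's inequality to $\mathbf 1\otimes e$, where $\Sigma e=\sigma_{\min}e$. This yields $(1-\eta\sigma_{\min})^{2T}\le\frac12$, so $\eta\sigma_{\min}\ge1/(4T)$. Finally, (F3), (A.2) and the Cauchy–Schwarz inequality give

$$2\log\mathbb E\|\Pi x\|^s\le\frac{16A}{\tau R}\Phi+\log\mathbb Ee^X+\log\mathbb Ee^Y\le\Big(\frac{16A}{\tau R}-\frac\tau{64T}\Big)\Phi\le0 .$$

**Lower bound on regular bipartite networks.** Let

$$u=\tau^4/64,\qquad n=T\lceil\log_2(2/u)\rceil,\qquad s=\tau^2u^2m/C_0^{2n}.$$

Then $s\ge(\tau/2)^{CT}m$ for an absolute constant $C$. Since $\alpha\ge2$, we may assume $s\ge2$.

For unit $x$, let $S=\{i:s|x_i|^2>u^2/C_0^n\}$ and split $x=y+z$ as before. Then $|S|\le\tau^2m/C_0^n<m$. If $S$ is nonempty, (2.2) gives $\delta\mu(S)\ge\eta+\tau-\eta_0\ge\tau$. Therefore $\mathcal D\ge\langle y,\mathcal Ly\rangle\ge\tau\|y\|^2$, and Lemma 8 gives $\|\Pi^{(n)}y\|\le1-\tau^2/8$.

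By (2.1), $\mathbb E\|\Pi^{(n)}z\|^2\le u/2$. By (F3) and Lemma 9 with $t=s/(2u)$,

$$\log\mathbb E\big(\|\Pi^{(n)}z\|/\sqrt u\big)^s\le-\frac s2+\frac s4+C_0^n\frac{s^2}{4u^2}\|z\|_\infty^2\le0 .$$

Since $\sqrt u=\tau^2/8$, Minkowski's inequality gives $\mathbb E\|\Pi^{(n)}x\|^s\le1$, and (F2) applies. ∎

### A.3 Proof of Results in Section 4

#### A.3.1 Proof of Corollary 4

We first bound the spectral radius of a forest. The extremal trees are known (Simić and Tošić, 2005), but we prove the estimate we need directly.

**Lemma 10.** *Let $\beta\ge2$ and $R\ge1$ be integers, and put $n_l=(\beta^l-1)/(\beta-1)$. A forest with degrees at most $\beta+1$ and at most $n_R$ vertices has largest eigenvalue at most $\lambda:=2\sqrt\beta\cos\theta$, where $\theta=\pi/(R+3)$.*

*Proof.* For $0\le l\le R$, let $F_l=\frac{\sin l\theta}{\sqrt\beta\,\sin(l+1)\theta}$. Then $F_0=0$ and $F_l=1/(\lambda-\beta F_{l-1})$. Let $F$ be the piecewise linear function with $F(n_l)=F_l$. Its slope on $[n_l,n_{l+1}]$ is

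$$\frac{\sin^2\theta}{\beta^{l+1/2}\sin(l+1)\theta\,\sin(l+2)\theta}.$$

For $1\le l\le R-1$, put $j=R+1-l\ge2$. The ratio of this slope to the previous one is $\frac{\sin(j+2)\theta}{\beta\sin j\theta}\le\frac{j+2}{\beta j}\le1$, so $F$ is concave.

On each $[n_l,n_{l+1}]$ with $l\ge1$, the function $v\mapsto1/(\lambda-\beta F((v-1)/\beta))$ is positive and convex, and agrees with $F$ at the endpoints. Thus

$$1/F(v)+\beta F\big((v-1)/\beta\big)\le\lambda\qquad(1\le v\le n_R).$$

Root each component at a vertex of degree at most one, so that each vertex has at most $\beta$ children. Let $v_i$ be the size of the subtree at $i$. For a child $j$ of $i$, use $2f_if_j\le F(v_j)f_i^2+f_j^2/F(v_j)$, and sum over edges. By concavity, the total coefficient of $f_i^2$ is at most $1/F(v_i)+\beta F((v_i-1)/\beta)\le\lambda$. ∎

We now prove the corollary. Lemma 1(ii) with $w=0$ bounds the half-life uniformly over the graphs, and locally uniformly in $\eta$. By (2.2), $S$ is unstable exactly when $\lambda(S)>\varrho\Delta$. Also $m(\eta)\le N$ for every $\eta>\eta_0$.

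(i) Here $\lambda(S)\le|S|/2$ and $\Delta=N/2$, so $m(\eta)>\varrho N$. Apply Theorem 3 with a small fixed $\tau$.

(ii) We use the Faber–Krahn inequality on $\{0,1\}^n$ (Samorodnitsky, 2008, Theorem 1.4): if $0<r\le\frac12$ and $|S|\le2^{n\mathsf H(r)}$, then $\lambda(S)\le2n\sqrt{r(1-r)}$. The Hamming ball of radius $\lfloor rn\rfloor$ has at most this size and attains the bound up to $o(n)$ (Friedman and Tillich, 2005).

Hence $\log m(\eta)/\log N\to\mathsf H(r)$, where $2\sqrt{r(1-r)}=\varrho$. This limit is continuous in $\eta$. Apply Theorem 3, let $N\to\infty$, and then let $\tau\to0$.

(iii) Let $\beta=\Delta-1$, and let $S$ be a ball of radius $R$. As in the Alon–Boppana argument, closed walks from the root of the depth-$R$ $\beta$-ary tree inject into closed walks in $S$ from its center. That tree has largest eigenvalue $2\sqrt\beta\cos\frac\pi{R+2}$, so

$$\eta_S\le\eta_1+2\delta\sqrt\beta\Big(1-\cos\frac\pi{R+2}\Big).\tag{A.3}$$

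For each $\eta>\eta_1$, it follows that $m(\eta)$ is bounded independently of the graph.

On a Ramanujan graph, the adjacency matrix is at most $2\sqrt\beta\,I+\Delta\mathbf 1\mathbf 1^T/N$ in the semidefinite order. So $\lambda(S)\le2\sqrt\beta+\Delta|S|/N$ for every $S$, and $m(\eta)\ge(\eta_1-\eta)N/\omega$. Theorem 3 gives both claims.

(iv) A ball of radius $R$ has at most $3\beta^R$ nodes and satisfies (A.3). Conversely, once the girth exceeds $n_R\ge\beta^{R-1}$, Lemma 10 shows that every set of at most $n_R$ nodes has

$$\eta_S\ge\eta_1+2\delta\sqrt\beta\Big(1-\cos\frac\pi{R+3}\Big).$$

In both bounds the excess over $\eta_1$ is $(1+o(1))\pi^2\delta\sqrt\beta/R^2$. So, as $u\to0$, the lower and upper limits in $N$ of $\log m(\eta_1+u)$ are both $(1+o(1))\pi\beta^{1/4}\log\beta\,\sqrt{\delta/u}$.

Apply the bipartite form of Theorem 3 with $\tau=\zeta u$, for fixed $\zeta\in(0,1)$. By (A3), the logarithms of its constants are $O(\log(1/u))$, which is negligible. Then let $\zeta\to0$. ∎

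#### A.3.2 Proof of Theorem 5

The matrix $M$ can have eigenvalues near $+1$ as well as near $-1$. The next lemma removes the former from the problem.

**Lemma 11.** *Let $g=2-\eta$, $\mathcal L=I-\mathcal W$ and $u=\mathcal Lx/g$. Then*

$$\|Mx\|^2-\|x\|^2\le2\langle u,(\mathcal L-g)u\rangle-\eta g\langle u,(I-H)u\rangle .$$

*Proof.* The left side equals

$$g^2\|u\|^2-2\langle x,\mathcal Lx\rangle+2g\eta\langle u,Hx\rangle+\eta^2\|Hx\|^2-2\eta\langle x,Hx\rangle .$$

Since $0\preceq H^2\preceq H$, the last three terms are at most $g\eta\big(2\langle u,Hx\rangle-\langle x,Hx\rangle\big)\le g\eta\langle u,Hu\rangle$. Since $\mathcal L\succeq0$, we have $\langle x,\mathcal Lx\rangle\ge2g\|u\|^2-\langle u,\mathcal Lu\rangle$. Substitute both bounds and use $g+\eta=2$. ∎

**Upper bound.** Apply Lemma 7 with $\theta=\zeta\epsilon/2$ to a minimizer of $\Psi((1-\zeta)\epsilon)$. Then $(1-\zeta)\epsilon-\delta\mu(S)\le r\le\epsilon$, so

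$$\alpha\le2+(1+\epsilon)\,J(\zeta\epsilon/2)\,\Psi\big((1-\zeta)\epsilon\big).$$

By (A3) and monotonicity, $J(\zeta\epsilon/2)\sim J(\epsilon)$. The term 2 is negligible, because $\Psi((1-\zeta)\epsilon)\ge1/\epsilon$ and $J(\epsilon)\ge J_0>0$ for small $\epsilon$.

**Lower bound.** None of the smallness conditions on $\epsilon$ below involves the graph. For small $\epsilon$, Lemma 1(ii) gives $h(2)<1$.

Put $Q=\mathcal W-\lambda_NI$ and $\gamma=\eta g/2$, which stays bounded away from zero. Then $\mathcal L-g=\epsilon-Q$ and

$$\langle f,Qf\rangle=\delta\sum_{\{i,j\}\text{ edge}}|f_i+f_j|^2 .$$

Define $Z(f)=\epsilon\|f\|^2-\langle f,Qf\rangle-\gamma\langle f,(I-H)f\rangle$. For unit $x$, Lemma 11 and (F3) give

$$\mathbb E\|Mx\|^s\le\mathbb Ee^{sZ(u)},\qquad \|u\|\le2\omega/g,\qquad g=2\omega-\epsilon.\tag{A.4}$$

Fix $\nu\in(0,1)$, and put $\bar J=(1-\nu)J(\epsilon)$ and $t=\bar J\,\Psi(\epsilon/(1-\nu)^2)$. We claim that, for small $\epsilon$,

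$$\mathbb Ee^{tZ(f)}\le1\quad\text{for every unit }f.\tag{A.5}$$

Given (A.5), take $s=t(g/2\omega)^2$. Then $s\|u\|^2\le t$, so Jensen's inequality and (A.4) yield $\mathbb E\|Mx\|^s\le1$. By (F2), $\alpha\ge s$, and the theorem follows on choosing $\nu$ small in terms of $\zeta$.

To prove (A.5), let

$$\varphi(r)=\inf_{|e|=1}\Big(-\log\mathbb E\exp\big(-r(1-e^TH_1e)\big)\Big).$$

This function is concave and nondecreasing, with $\varphi(0)=0$. Put $r_0=\gamma\nu^2\bar J/\epsilon$. For a constant $B>1$, split the expectation according to whether $1-e^TH_1e\le B\epsilon$. This gives

$$e^{\bar J-\varphi(r_0)}\le e^{\bar J-J(B\epsilon)}+e^{-(B\gamma\nu^2-1)\bar J}.$$

Choose $B$, independent of $\epsilon$, so that the second term is at most $1-e^{-\nu J_0/2}$. By (A3), the first term is at most $e^{-\nu J_0/2}$ for small $\epsilon$. Thus $\varphi(r_0)\ge\bar J$, and therefore $\varphi(r)\ge\bar J\min(r/r_0,1)$.

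Define $\ell>0$ by $t\gamma\ell^2=r_0$. Independence across nodes gives

$$\log\mathbb Ee^{tZ(f)}\le t\epsilon-t\langle f,Qf\rangle-\bar J\sum_i\min\big(|f_i|^2/\ell^2,1\big).\tag{A.6}$$

Suppose that the right side is positive. Then $\sum_i\min(|f_i|,\ell)^2<t\epsilon\ell^2/\bar J=\nu^2$. So the scalar function $\psi_i=(|f_i|-\ell)_+$ has norm greater than $1-\nu$, and its support $S=\{i:|f_i|>\ell\}$ is nonempty.

Since $|f_i+f_j|\ge|\psi_i-\psi_j|$, we have $\langle f,Qf\rangle\ge(1-\nu)^2\delta\mu(S)$. Positivity in (A.6) now implies

$$\bar J|S|<t\big(\epsilon-(1-\nu)^2\delta\mu(S)\big)\le t\Big(\frac\epsilon{(1-\nu)^2}-\delta\mu(S)\Big).$$

This contradicts the definition of $t$, and (A.5) follows. ∎

#### A.3.3 Proof of Corollary 6

Both claimed expressions, divided by $J(\epsilon)$, change by a factor $1+O(\zeta)$ when $\epsilon$ is replaced by $(1\pm\zeta)\epsilon$. By Theorem 5, it suffices to find the asymptotics of $\Psi$. Calculus gives

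$$\min_v\frac v{\epsilon-\delta\Lambda_Dv^{-2/D}}=\frac{D+2}2\cdot\frac{v_*}\epsilon,\qquad v_*=\Big(\frac{(D+2)\delta\Lambda_D}{D\epsilon}\Big)^{D/2},\tag{A.7}$$

where the minimum is over $v$ with positive denominator and is attained at $v_*$.

(i) A minimizer of $\Psi$ is connected. The whole ring gives the value $N/\epsilon$. A path of $v<N$ nodes has $\mu=4\sin^2\frac\pi{2v+2}\sim\pi^2/v^2$, and the admissible lengths tend to infinity as $\epsilon\to0$.

By (A.7) with $\Lambda_1=\pi^2$, every path gives at least $(1-o(1))\,3v_*/(2\epsilon)$, where $v_*=\pi\sqrt{3\delta/\epsilon}$. The path of $\lceil v_*\rceil$ nodes attains this asymptotically. If that path does not fit in the ring, then $N/\epsilon$ is the smaller value in any case.

(ii) Sampling smooth test functions shows that large discretized balls have $\mu(S)\le(1+o(1))\Lambda_D|S|^{-2/D}$. Balls of volume $v_*$ fit in the torus, because $n\sqrt\epsilon\to\infty$. This gives the upper bound on $\Psi$.

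For the lower bound, we use the standard passage to the Faber–Krahn inequality in $\mathbb R^D$. That inequality states that $\int|\nabla\phi|^2\ge\Lambda_D\operatorname{vol}\{\phi\ne0\}^{-2/D}\int\phi^2$.

Let $S$ satisfy $\delta\mu(S)<\epsilon$, and let $f\ge0$ be a top adjacency eigenvector on $S$. For $z$ in the torus, put $\chi_z(i)=\prod_{l=1}^D\sqrt2\,|\sin(\pi(i_l-z_l)/n)|$. The average over $z$ of $\chi_z(i)^2$ is one. For adjacent $i,j$, the average of $\chi_z(i)\chi_z(j)$ is at least $\cos(\pi/n)$. So some $\chi_zf$ has adjacency Rayleigh quotient at least $\lambda(S)\cos(\pi/n)$. Its support embeds in $\mathbb Z^D$ as a set $S'$ with

$$|S'|\le|S|,\qquad \mu':=\mu(S')\le\mu(S)+D\pi^2/n^2 .$$

Let $f'\ge0$ be a unit ground state of $S'$, extended by zero. Let $\tilde f$ be its piecewise linear extension on the Kuhn triangulation, and let $\bar f(x)=f'(\lfloor x\rfloor)$. Then $\int|\nabla\tilde f|^2=\mu'$ and $\int(\tilde f-\bar f)^2\le D\mu'$. Put $\nu=(\mu')^{1/4}$ and $\phi=(\tilde f-\nu|S'|^{-1/2})_+$. Chebyshev's inequality and the triangle inequality give

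$$\operatorname{vol}\{\phi\ne0\}\le(1+D\nu^2)|S'|,\qquad \|\phi\|_{L^2}\ge1-\nu-\sqrt D\,\nu^2 .$$

Since $\mu'=O(\epsilon)$, the Faber–Krahn inequality yields

$$\mu(S)\ge(1-o(1))\Lambda_D|S|^{-2/D}-o(\epsilon),$$

uniformly over admissible $S$. Together with (A.7), this gives the matching lower bound on $\Psi$. ∎
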